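# Energy-efficient Assignment of Virtual Machines that Arrive and Depart

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Virtual Machine Assignment (VMA) problem of Arjona Aroca et al., an active physical machine (PM) with load $x$ consumes power $b+x^\alpha$. We ask how much energy an online scheduler must waste if virtual machines (VMs) also depart and are never migrated. Let $\mu$ be the ratio between the longest and the shortest lifetime. For bin packing, the analogous competitive ratio grows as $\sqrt{\log\mu}$ even if lifetimes are known on arrival. We show that VMA escapes this bound. With known lifetimes, and no limit on the capacity or number of PMs, the optimal ratio over all $\mu$ is $\Theta(\sqrt\alpha)$, and it is at most $5.21$ for $\alpha=3$. More generally, for known lifetimes and an unbounded number of PMs, we determine the optimal deterministic and randomized ratios, up to an absolute constant, for every convex power function with a positive static part that is superlinear or has a finite capacity. The ratio is bounded in $\mu$ exactly when capacity is unbounded and power grows at most exponentially. For power $b+x^\alpha$ without capacities we give two further results. With $m$ PMs and known lifetimes, ratio $2^{O(\alpha)}$ is achievable. With unboundedly many PMs and only $\mu$ known, the optimal ratio is $\mu^{1-1/\alpha}$ up to an additive $3$.

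**Keywords:** Cloud computing, online algorithms, dynamic bin packing, load balancing, energy.

## 1 Introduction

A server pays a static price for being switched on and a dynamic price that grows superlinearly with its load. Arjona Aroca, Fernández Anta, Mosteiro, Thraves and Wang [1] captured both in the ***Virtual Machine Assignment (VMA)*** problem. There, ***virtual machines (VMs)*** are assigned to identical ***physical machines (PMs)***, and an active PM with load $x$ consumes $b+x^\alpha$, where $b>0$ and $\alpha>1$. What distinguishes this model from bin packing is that the most efficient load, $x^*=(b/(\alpha-1))^{1/\alpha}$, is not a capacity. A scheduler may exceed it and pay for doing so.

The VMs in [1] never leave. For systems where they do, that paper suggests migrating them and solving the static problem again. If migration is unavailable, however, the freedom to exceed $x^*$ has a new use. An overload is paid for only while it lasts, whereas a PM switched on to avoid it may stay nearly empty for a long time. Can a scheduler use brief overloads in place of migration?

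We show that it can, up to a constant factor, if it learns the lifetime of each VM on arrival. The algorithm is First Fit with one change: it tests the load that a PM will carry *a third of the way through the new VM's life*. It may therefore add a VM to a heavily overloaded PM. Nevertheless, the time spent above load $x$ decays exponentially in $x$. A refinement of this rule is optimal, up to an absolute constant, for a general class of convex power functions.

**Roadmap.** The rest of this section gives the model, the related work and our results. Section 2 collects basic facts, and Section 3 bounds the offline optimum. Section 4 proves the online lower and upper bounds. Section 5 discusses their consequences, and Section 6 concludes.

### 1.1 Problem Definition

A ***power function*** with capacity $C\in(0,\infty]$ has the form
$$f(0)=0,\qquad f(x)=b+g(x)\ \text{ for }0<x\le C,\qquad f(x)=\infty\ \text{ for }x>C.$$
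Here $b>0$, and $g$ is continuous, convex and nondecreasing, with $g(0)=0$. If $C=\infty$, we require $g(x)/x\to\infty$. The choice $g=0$ with finite $C$ is bin packing.

An instance consists of VMs $d_1,\dots,d_n$. VM $d_j$ has a load $\ell_j\in(0,C]$, an arrival time $a_j$ and a ***lifetime*** $p_j>0$. It is *present* during $[a_j,a_j+p_j)$. Each VM is assigned to one PM for its whole life. If $x_s(t)$ is the total load present on PM $s$ at time $t$, the objective is to minimize the energy
$$\sum_s\int f(x_s(t))\,dt .$$
The parts due to $b$ and to $g$ are the *static* and the *dynamic* energy. The minimum energy is denoted $\mathrm{OPT}$.

Following [1], **$(C,m)$-VMA** is the case $g(x)=x^\alpha$ with capacity $C$ and $m$ PMs, and a dot replaces an unbounded parameter. In this paper these names refer to the problems with departures. The number of PMs is unbounded unless we say otherwise.

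Online, the VMs are revealed one at a time, with $a_1\le a_2\le\cdots$. Each must be assigned before the next is revealed, even when arrival times coincide. Lifetimes are *known* if $p_j$ is revealed with $d_j$, and *unknown* if it is revealed only at departure. We consider instances with $\max_jp_j/\min_jp_j\le\mu$. (This is the usual meaning of $\mu$ in dynamic bin packing. In [1] the letter denotes a coefficient that is set to $1$.) An algorithm has competitive ratio $\rho$ if its expected energy is at most $\rho\cdot\mathrm{OPT}$ on every such instance. Logarithms are binary.

### 1.2 Related Work

Arjona Aroca et al. [1] study the hardness, approximability and competitiveness of VMA without departures. For $(\cdot,2)$-VMA they prove that no deterministic algorithm has ratio below $3^\alpha/2^{\alpha+1}$. That bound applies here too, by giving all VMs the same interval. For $(\cdot,m)$-VMA they quote an upper bound of $O(\alpha)^\alpha$ from [2]. When $b=0$, the static problem is load balancing in the $\ell_\alpha$ norm, for which greedy assignment has ratio $2^{O(\alpha)}$ in our terms [3]. Azar, Epstein and Epstein [4] allow departures, but they minimize the maximum of the norm over time. Such a guarantee does not control the integral.

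The closest work concerns dynamic bin packing with the usage-time objective, which is our case $g=0$. For unknown lifetimes, the deterministic ratio is at least $\mu$ [5], and First Fit achieves $\mu+3$ [6]. For known lifetimes, Ren and Tang [7] classify items by lifetime or by departure time. Azar and Vainstein [8] prove that the optimal deterministic ratio is $\Theta(\sqrt{\log\mu})$. Buchbinder et al. [9] obtain a constant ratio when the algorithm is also told the total load at all future times. Lee and Tang [10] give a recent overview. All these papers treat the capacity as a hard constraint.

Load-dependent costs appear in green bin packing [11], which has a linear surcharge above a threshold and no departures. They also appear in data-center right-sizing [12], where load can be redistributed at every step. We know of no earlier tight bounds for static plus convex dynamic energy with departures and without migration.

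We borrow several ideas:

- Theorem 1 turns the adaptive adversary of [8], which releases bursts with geometrically increasing lifetimes, into an oblivious one.
- Theorems 2 and 6 extend the standard bin-packing arguments of [5, 6, 10] to convex costs.
- Lemma 3 is a known interval-covering argument [9, 13, 14].
- The classification of lifetimes by powers of two follows [7, 8].

Our overload estimate is similar in spirit to the John–Nirenberg inequality and to the analysis of the Average Rate algorithm [15], but it uses neither.

### 1.3 Our Results

For $\nu\ge1$, let
$$\varphi(\nu)=\min_{0<x\le C}\frac{\nu b+g(x)}{x},\qquad \varphi^*=\varphi(1),\qquad u=\frac b{\varphi^*}.$$
Thus $\varphi^*$ is the optimal power per unit of load, and $u$ is a natural unit of load. For $(\cdot,\cdot)$-VMA,
$$\varphi^*=\alpha(x^*)^{\alpha-1},\qquad \varphi(\nu)=\nu^{1-1/\alpha}\varphi^*,\qquad u=(1-1/\alpha)x^*.$$
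We define the ***steepness*** of $f$ as
$$\Lambda=\Lambda(f,\mu)=\sup_{x\ge u}\ \frac ux\,\log\min\Big\{\frac{f(x)}b,\ \mu\Big\}.$$
The supremum includes the loads $x>C$, where the minimum equals $\mu$.

Our main result is that, with known lifetimes and unboundedly many PMs, the optimal competitive ratio for every power function is
$$\Theta\big(\sqrt{1+\Lambda}\big).$$
The hidden constants are absolute. The algorithm is deterministic and does not know $\mu$, while the lower bound holds for randomized algorithms. For bin packing, $\Lambda=\log\mu$, and we recover the theorem of [8]. For $(\cdot,\cdot)$-VMA, $\Lambda\le\alpha$ for every $\mu$. Table 1 lists these and our other bounds.

| Problem | Lifetimes | Optimal ratio $\rho$ | Where |
|---|---|---|---|
| any $f$ | known | $\Theta(\sqrt{1+\Lambda})$ | Thms. 1, 3 |
| $(\cdot,\cdot)$ | known | $\Theta(\sqrt{1+\min\{\alpha,\log\mu\}})$ | Cor. 2 |
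| $(\cdot,\cdot)$ | known | $\rho\le3.65$ for $\alpha=2$; $\rho\le5.21$ for $\alpha=3$ | Thm. 4 |
| $(C,\cdot)$ | known | $\Theta(\sqrt{1+\min\{\alpha,\log\mu\}+(u/C)\log\mu})$ | Cor. 2 |
| $(\cdot,m)$ | known | $\rho\le3\cdot8^\alpha$ | Thm. 5 |
| any $f$ | unknown, $\mu$ given | $\varphi(\mu)/\varphi^*\le\rho\le\varphi(\mu)/\varphi^*+3$ | Thms. 2, 6 |
| $(\cdot,\cdot)$ | unknown, $\mu$ given | $\mu^{1-1/\alpha}\le\rho\le\mu^{1-1/\alpha}+3$ | Thms. 2, 6 |
| $(\cdot,\cdot)$ | estimated within a given factor $\eta\le\mu$ | $\Theta(\eta^{1-1/\alpha})$ for fixed $\alpha$ | Thm. 7 |

**Table 1.** Upper bounds are deterministic, and lower bounds hold for randomized algorithms. The number of PMs is unbounded except in the row $(\cdot,m)$.

## 2 Preliminaries

Let $L(t)$ be the total load present at time $t$. We use three quantities:
$$S=\big|\{t:L(t)>0\}\big|,\qquad V=\sum_j\ell_jp_j=\int L(t)\,dt,\qquad G=\sum_jg(\ell_j)\,p_j .$$
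We call $V$ the ***volume***. Since $g$ is convex and $g(0)=0$, the ratio $g(x)/x$ is nondecreasing and $g$ is superadditive.

**Observation 1.** *We have $u\le C$, and $g(x)\le\varphi^*x$ for $0\le x\le u$.*

*Proof.* Let $z\le C$ attain $\varphi^*$, so that $\varphi^*z=b+g(z)$. Then $u\le z$, and $g(x)/x\le g(z)/z\le\varphi^*$ for $0<x\le z$. ∎

Dividing loads by $u$ and power by $b$ changes neither competitive ratios nor $\Lambda$. In these ***normalized units***, $b=\varphi^*=u=1$.

**Lemma 1.** *If finitely many numbers $z_0,z_1,\dots$ lie in $[0,T]$, then*
$$\Big(\sum_iz_i\Big)^\alpha\le T^{\alpha-1}\sum_i\big((i+1)^\alpha-i^\alpha\big)z_i .$$

*Proof.* Let $w_i=z_0+\dots+z_{i-1}\le iT$. Applying convexity twice,
$$(w_i+z_i)^\alpha-w_i^\alpha\le(iT+z_i)^\alpha-(iT)^\alpha\le\frac{z_i}T\big((i+1)^\alpha-i^\alpha\big)T^\alpha .$$
Summing over $i$ gives the claim. ∎

## 3 Offline Analysis

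Our algorithms are compared with the following lower bounds.

**Lemma 2.** *For every instance, $\mathrm{OPT}\ge\varphi^*V$ and $\mathrm{OPT}\ge bS+G$. For $(\cdot,m)$-VMA, also*
$$\mathrm{OPT}\ge\int\max\Big\{\varphi^*L(t),\ \frac{L(t)^\alpha}{m^{\alpha-1}}\Big\}\,dt .$$

*Proof.* Fix a time with $L(t)>0$. The total power is at least $\varphi^*L(t)$, because $f(x)\ge\varphi^*x$. Some PM is active and $g$ is superadditive, so the power is also at least $b$ plus the sum of $g(\ell_j)$ over the VMs present. On $m$ PMs, convexity gives $\sum_sx_s(t)^\alpha\ge L(t)^\alpha/m^{\alpha-1}$. Integrating proves the three bounds. ∎

For the online lower bound we also need a good offline assignment.

**Lemma 3.** *In normalized units, suppose that all VMs have load $1/(2r)$ for a positive integer $r$. Then $\mathrm{OPT}\le S+3V$.*

*Proof.* Partition the VMs into layers. Each layer is a minimal subfamily of the remaining VMs whose intervals have the same union as all the remaining intervals. Among three intervals with a common point, one lies in the union of the other two. Hence at most two VMs of a layer are present at any time.

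Assign layers $1,\dots,r$ to the first PM, the next $r$ layers to the second, and so on. No load exceeds $1$. Suppose that $N(t)=2rL(t)>0$ VMs are present at time $t$. If a layer covers $t$, so do all earlier layers, and therefore only the first $N(t)$ layers can cover $t$. Thus at most $\lceil N(t)/r\rceil\le1+2L(t)$ PMs are active. Their dynamic power is at most $L(t)$ by Observation 1. Integrating gives the claim. ∎

## 4 Online Analysis

### 4.1 Lower Bounds

In each construction we give a random instance on which every deterministic algorithm has expected energy at least $\rho\,\mathbb E[\mathrm{OPT}]$. By averaging, no randomized algorithm has ratio below $\rho$, even if it knows $\mu$.

#### Known lifetimes

**Theorem 1.** *Let $f$ be any power function, and let $r$ be a positive integer with $6r^2<\Lambda$. With known lifetimes, every randomized online algorithm has ratio at least $r/12$. Consequently, the ratio is always $\Omega(\sqrt{1+\Lambda})$.*

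*Proof.* We use normalized units. Choose $x\ge1$ with $\log\min\{f(x),\mu\}\ge6r^2x$. Let $c=\lceil2rx\rceil\le3rx$ and $N=rc$. Then
$$\min\{f(x),\mu\}\ge4^N. \tag{1}$$

A *full burst* consists of $N$ VMs of load $1/(2r)$ with a common arrival time. Their lifetimes, in the order revealed, are $1,2,\dots,2^{N-1}$. Fix an integer $H\ge2^{N+1}$. At each time $t=0,\dots,H-1$, release the first $K_t$ VMs of a full burst. The variables $K_t\in\{0,\dots,N\}$ are independent, with
$$\Pr[K_t\ge i]=2^{1-i}/c\qquad(1\le i\le N).$$
By (1), the lifetime ratio is at most $\mu$. Each burst has expected volume $N/(2rc)=1/2$, and $S\le H+2^N\le3H/2$. Lemma 3 gives $\mathbb E[\mathrm{OPT}]\le3H$.

Fix a deterministic algorithm, and let $\mathrm{ALG}$ be its energy. Call a PM *old at $t$* if it hosts, at time $t$, a VM that arrived before $t$. Define:

- $J_t$, the energy consumed during $[t,t+1)$;
- $M_t$, the number of PMs that are old at $t$;
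- $F_t$, the lifetime of the last VM released at $t$ if that VM exists and goes to a PM that is not old at $t$, and $0$ otherwise.

Each of $\sum_tJ_t$, $\sum_tM_t$ and $\sum_tF_t$ is at most $\mathrm{ALG}$. This is clear for the first sum. For the second, all times are integers, so a PM that is old at $t$ is active throughout $[t,t+1)$. For the third, charge $F_t$ to the interval $[t,t+F_t)$ on the PM concerned, which is active during it. If the same PM is charged at $t'>t$, it is not old at $t'$, so $t+F_t\le t'$. The intervals charged to one PM are therefore disjoint.

Now condition on the bursts before $t$, which fixes $M_t$. Consider how the algorithm would assign a full burst at $t$. Its assignment of a shorter burst is a prefix of this one.

*Case 1: some PM would receive at least $c$ VMs of the full burst.* Its load would be at least $x$ during $[t,t+1)$. By (1), the conditional expectation of $J_t$ is at least $2^{1-N}4^N/c\ge N/c=r$.

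*Case 2: no PM would receive $c$ of them.* Then at least $N-cM_t$ of the VMs would go to PMs that are not old. The $i$-th VM has lifetime $2^{i-1}$, and it is the last one released with probability at least $2^{-i}/c$. Hence the conditional expectation of $F_t$ is at least $(N-cM_t)/(2c)=(r-M_t)/2$.

In both cases, $J_t+M_t+2F_t$ has conditional expectation at least $r$. Summing over $t$ gives $4\,\mathbb E[\mathrm{ALG}]\ge rH$, so the ratio is at least $r/12$. For the last statement, take the largest admissible $r$. If there is none, then $\Lambda\le6$ and the trivial bound $\rho\ge1$ suffices. ∎

#### Unknown lifetimes

Without lifetimes, the adversary can in effect multiply the algorithm's static power by $\mu$.

**Theorem 2.** *For any power function, every randomized online algorithm for unknown lifetimes has ratio at least $\varphi(\mu)/\varphi^*$.*

*Proof.* Let $z$ attain $\varphi^*$, and let $N$ be a large integer. At time $0$, release $N^3$ VMs of load $z/N^2$. Each independently has lifetime $\mu$ with probability $1/N$, and lifetime $1$ otherwise. Offline, we can separate the two kinds and put up to $N^2$ VMs on each PM. The short VMs need at most $N$ PMs, and the long ones at most $2$ in expectation. Hence $\mathbb E[\mathrm{OPT}]\le(N+2\mu)\varphi^*z$.

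The online assignment is independent of the lifetimes. Let $x_0=b/\varphi(\mu)$, and consider a PM with initial load $x>0$. If $x\le x_0$, its energy is at least $b\ge\varphi(\mu)x$. Otherwise it hosts more than $x_0N^2/z$ VMs, so the probability that none is long is at most $\epsilon_N=e^{-x_0N/z}$. Its expected energy is then at least
$$g(x)+(1-\epsilon_N)\mu b\ge(1-\epsilon_N)\varphi(\mu)x .$$
The total expected energy is thus at least $(1-\epsilon_N)\varphi(\mu)Nz$. Let $N\to\infty$. ∎

### 4.2 Upper Bounds

All our upper bounds come from one rule. Its parameters are an integer $k\ge1$, a fraction $\theta\in[0,1)$, and thresholds $\tau,\sigma>0$. It keeps $k$ disjoint *pools*, each an ordered list of PMs. The *class* of $d_j$ is $\lfloor\log p_j\rfloor$, and its ***probe time*** is $t_j=a_j+\theta p_j$. When $d_j$ is revealed, the ***probe load*** of a PM is the total load of the VMs already assigned to it that are present at $t_j$.

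> **Algorithm 1 (Probe Fit).** For each VM $d_j$:
> 1. If $\ell_j>\sigma$, assign $d_j$ to a *private* PM, which receives no other VM.
> 2. Otherwise, take the pool numbered $\lfloor\log p_j\rfloor\bmod k$. Assign $d_j$ to its first PM with probe load at most $\tau$.

Let $T=\tau+\sigma$, and let $V'$ be the volume of the VMs assigned to pools. A private VM has $p_j\le\ell_jp_j/\sigma$, so the private PMs consume at most
$$b(V-V')/\sigma+G. \tag{2}$$

The first PM of each pool is active for time at most $S$. The next lemma deals with the others.

**Lemma 4.** *If $0<\theta<1$, the pool PMs that are not first in their pool are active for total time at most $V'/(\theta\tau)$.*

*Proof.* Let PM $s'$ immediately precede PM $s$ in a pool. Let $U$ be the union of the intervals $[a_j,t_j)$ over the VMs $d_j$ assigned to $s$. Each such VM found probe load above $\tau$ on $s'$. The VMs counted in that probe load had arrived by $a_j$ and are present at $t_j$. So the load of $s'$ exceeds $\tau$ throughout $U$, and $\tau|U|$ is at most the volume assigned to $s'$.

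Let $[v,v+w)$ be a connected component of $U$ containing $[a_j,t_j)$. Then $a_j-v+\theta p_j\le w$, and hence $a_j+p_j\le v+w/\theta$. It follows that $s$ is active for time at most $|U|/\theta$. Summing over $s$ proves the lemma. ∎

To control overloads, we group the VMs by how much of their life has elapsed. The ***relative age*** of a VM present at time $t$ is $\gamma_j=(t-a_j)/p_j$. Loads are right-continuous step functions, so we may ignore the finitely many arrival instants and assume $0<\gamma_j<1$. We use two settings:

- **Setting A:** $k=1$, $0<\theta<1$, and $q=\theta$.
- **Setting B:** $k\ge2$, $\theta=1/3$, and $q=2^{1-k}$.

Let $\beta_0=1$, and $\beta_i=\theta q^{i-1}$ for $i\ge1$. A VM is in ***band*** $i$ while $\beta_{i+1}\le\gamma_j<\beta_i$. Let $Z_i(s,t)$ be the load in band $i$ on pool PM $s$ at time $t$. Every VM spends a fraction $\beta_i-\beta_{i+1}$ of its life in band $i$, so
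$$\sum_s\int Z_i(s,t)\,dt=(\beta_i-\beta_{i+1})V'. \tag{3}$$

The key fact is that the probe of a VM counts every earlier VM in the same band.

**Lemma 5.** *In Setting A or B, let $d_h$ and $d_j$, with $h<j$, be on the same pool PM and in the same band at time $t$. Then $d_h$ is present at $t_j$. In Setting B, the same holds if, instead of sharing a band, they have the same class and both lie outside band $0$.*

*Proof.* Since $a_h\le a_j\le t_j$, we only need $a_h+p_h>t_j$. If both VMs are in band $0$, then $t_j\le t<a_h+p_h$. Suppose that they are in band $i\ge1$.

In Setting A, we have $\gamma_h<\theta^i$ and $\gamma_j\ge\theta^{i+1}$. Therefore
$$a_h+p_h-t=(t-a_h)\Big(\frac1{\gamma_h}-1\Big)>(t-a_j)(\theta^{-i}-1)\ge(t-a_j)\Big(\frac\theta{\gamma_j}-1\Big)=t_j-t .$$

In Setting B, $t-a_h\ge t-a_j$ gives $p_h/p_j\ge\gamma_j/\gamma_h>2^{1-k}$. The two classes are congruent modulo $k$. If the class of $d_h$ were the smaller one, we would have $p_h/p_j<2^{1-k}$. So it is at least the class of $d_j$, and $p_h>p_j/2$. As $\gamma_h<1/3$,
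$$a_h+p_h-t>\tfrac23p_h>\tfrac13p_j\ge t_j-t .$$
This line uses only $p_h>p_j/2$ and $\gamma_h<1/3$, so it also proves the last statement. ∎

**Lemma 6.** *In Setting A or B, Algorithm 1 satisfies $Z_i(s,t)\le T$ for all $i$, $s$ and $t$. In Setting B, no pool PM ever has load above $T(3+(\log\mu)/k)$.*

*Proof.* Let $d_j$ be the last VM revealed among those in a given band on $s$. By Lemma 5, the others were all counted in its probe load, which was at most $\tau$. Since $\ell_j\le\sigma$, the band has load at most $T$.

In Setting B, the same argument shows that the VMs of one class outside band $0$ have load at most $T$ on $s$. Any two classes in the instance differ by at most $1+\log\mu$, so a pool contains at most $2+(\log\mu)/k$ classes. Adding band $0$ gives the bound. ∎

A large load must therefore occupy many bands, and by (3) the high bands have exponentially small volume.

#### Arbitrary power functions

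**Theorem 3.** *For any power function and known lifetimes, there is a deterministic online algorithm with ratio at most $\max\{96,\,24\sqrt\Lambda\}$. It does not need to know $\mu$.*

*Proof.* We use normalized units. Suppose first that we know an integer $k\ge16$ with $k^2\ge4\Lambda$. Run Algorithm 1 in Setting B with $\tau=\sigma=1/k$, so that $T=2/k\le1/8$. We claim that its energy is at most
$$kS+4kV+G. \tag{4}$$

By (2), the private PMs consume at most $k(V-V')+G$. By Lemma 4, the static energy of the pools is at most $kS+3kV'$. By Observation 1, the dynamic energy spent by pool PMs at loads up to $1$ is at most $V'$.

It remains to consider a pool PM with load $x>1$. Lemma 6 and $3T<x/2$ give $x/2<2(\log\mu)/k^2$. Hence $\log\mu>k^2x/4\ge\Lambda x$. By the definition of $\Lambda$, we have $\log\min\{f(x),\mu\}\le\Lambda x$, so the minimum cannot be $\mu$. Therefore
$$f(x)\le2^{\Lambda x}\le2^{k^2x/4}. \tag{5}$$
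In particular, the capacity is respected.

Let $i$ be the integer with $(i+1)T<x\le(i+2)T$. Since $x>8T$, we have $i\ge7$. By (5),
$$f(x)\le2^{k(i+2)/2}\le2^{3k(i-1)/4}.$$
Bands $0,\dots,i-1$ carry load at most $iT$, so the bands numbered $i$ and above carry more than $T$. By (3), these bands have total volume $\beta_iV'$. The total time that pool PMs spend in this range of loads is thus at most
$$\frac{\beta_iV'}T=\frac{kV'}6\,2^{-(k-1)(i-1)}.$$
So the energy spent at loads above $1$ is at most
$$\frac{kV'}6\sum_{i\ge7}2^{-(k/4-1)(i-1)}\le\frac{kV'}6\sum_{i\ge7}8^{-(i-1)}\le\frac{kV'}6 .$$
As $3k+1+k/6\le4k$, this proves (4).

Now suppose that $\mu$ is not known. When a VM is revealed, let $\mu'$ be the lifetime ratio of all VMs seen so far, including this one. Let $k$ be the least of $16,32,64,\dots$ with $k^2\ge4\Lambda(f,\mu')$. This value never decreases. Whenever it increases, start a new copy of Algorithm 1 on fresh PMs, beginning with the current VM.

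Bound (4) applies to each copy and its own VMs. The quantities $V$ and $G$ are additive over the copies, and no copy has a larger value of $S$ than the whole instance. If $\bar k\le\max\{16,4\sqrt\Lambda\}$ is the last value of $k$, the total energy is at most $2\bar kS+4\bar kV+G$. By Lemma 2, this is at most $6\bar k\cdot\mathrm{OPT}$. ∎

In normalized units, $\sup_\mu\Lambda=\sup_{x\ge1}(\log f(x))/x$. Theorems 1 and 3 therefore identify the power functions for which the spread of lifetimes is harmless.

**Corollary 1.** *With known lifetimes, the optimal ratio, deterministic or randomized, is bounded as $\mu\to\infty$ if and only if $C=\infty$ and $f(x)\le2^{O(x)}$ as $x\to\infty$.*

**Corollary 2.** *With known lifetimes, the optimal deterministic and randomized ratios of $(C,\cdot)$-VMA are*
$$\Theta\Big(\sqrt{1+\min\{\alpha,\log\mu\}+(u/C)\log\mu}\Big),$$
*with absolute constants. For $(\cdot,\cdot)$-VMA the last term is absent, and the optimal ratio over all $\mu$ is $\Theta(\sqrt\alpha)$.*

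*Proof.* Let $M=\min\{\alpha,\log\mu\}$. In normalized units, $f(x)=1+\kappa x^\alpha$ up to the capacity, where $\kappa\le1$ by Observation 1. For $x\ge1$ within the capacity, $\log f(x)\le\alpha\log(1+x)\le\alpha x$. These loads contribute at most $M$ to the supremum defining $\Lambda$. The loads above the capacity contribute exactly $(u/C)\log\mu$. It remains to show that $1+\Lambda=\Omega(M)$.

*Case 1: $C\ge x^*$.* Then $u=(1-1/\alpha)x^*$, and
$$\kappa=\frac{(1-1/\alpha)^{\alpha-1}}\alpha\ge\frac1{e\alpha}\ge e^{-\alpha}.$$
At normalized load $2e$, the power is at least $2^\alpha$. Hence $\Lambda\ge M/(2e)$.

*Case 2: $C<x^*$.* Then $\varphi^*$ is attained at $C$. In the original units, $u/C=b/(b+C^\alpha)\ge1-1/\alpha$. Hence $\Lambda\ge(1-1/\alpha)M\ge M-1$. ∎

#### Small exponents

For small exponents, a single pool gives much better constants.

**Theorem 4.** *For $(\cdot,\cdot)$-VMA with known lifetimes, there are deterministic online algorithms with ratio at most $3.65$ if $\alpha=2$, and at most $5.21$ if $\alpha=3$, for all $\mu$.*

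*Proof.* Scale so that $x^*=1$, $b=\alpha-1$ and $\varphi^*=\alpha$. Use Setting A with $\theta=1/3$. By Lemmas 1 and 6 and by (3), the dynamic energy of the pool is at most $A_\alpha T^{\alpha-1}V'$, where
$$A_\alpha=\frac23\sum_{i\ge0}\frac{(i+1)^\alpha-i^\alpha}{3^i},\qquad A_2=2,\qquad A_3=\frac{11}2 .$$
Its static energy is at most $bS+3bV'/\tau$ by Lemma 4. Adding (2) and applying Lemma 2,
$$\rho\le1+\frac1\alpha\max\Big\{\frac b\sigma,\ \frac{3b}\tau+A_\alpha(\tau+\sigma)^{\alpha-1}\Big\}.$$
For $\alpha=2$, take $\tau=6/5$ and $\sigma=1/5$. The maximum is then $5.3$. For $\alpha=3$, take $\tau=3/4$ and $\sigma=1/6$. The maximum is then less than $12.63$. ∎

#### A bounded number of PMs

With only $m$ PMs, all of them may be loaded far above $x^*$. By the bound $3^\alpha/2^{\alpha+1}$ of [1], deterministic ratios are exponential in $\alpha$ already for $m=2$. We show that departures do not lead to faster than exponential growth, whatever the values of $m$ and $\mu$.

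**Theorem 5.** *For $(\cdot,m)$-VMA with known lifetimes, there is a deterministic online algorithm with ratio at most $3\cdot8^\alpha$.*

*Proof.* Use Setting A with $\theta=2^{-\alpha}$, $\tau=x^*$ and $\sigma=\infty$, on a pool of $m$ PMs. If all $m$ probe loads exceed $\tau$, choose a PM with the smallest one. Lemma 4 still holds, because every PM preceding the chosen one has probe load above $\tau$. Lemma 5 still holds, because its proof does not depend on how a PM is chosen within the pool.

Since $b/x^*\le\varphi^*$, the static energy is at most
$$bS+2^\alpha bV/x^*\le(1+2^\alpha)\,\mathrm{OPT}.$$

Let $y_j$ be the probe load of the PM chosen for $d_j$, and set
$$\Delta_j=(y_j+\ell_j)^\alpha-y_j^\alpha,\qquad W=\sum_jp_j\Delta_j .$$
List the VMs in band $i$ on PM $s$ at time $t$ in the order revealed. By Lemma 5, those preceding $d_j$ have total load at most $y_j$. Telescoping and convexity show that $Z_i(s,t)^\alpha$ is at most the sum of $\Delta_j$ over the list. Each $d_j$ spends time at most $\theta^ip_j$ in band $i$, so
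$$\sum_s\int Z_i(s,t)^\alpha\,dt\le2^{-\alpha i}W.$$
By Minkowski's inequality, the dynamic energy is at most $\big(\sum_{i\ge0}2^{-i}W^{1/\alpha}\big)^\alpha=2^\alpha W$.

To bound $W$, let $Y(t)=\max\{x^*,L(t)/m\}$ and fix $t\in[a_j,t_j)$. Every VM counted in one of the $m$ probe loads of $d_j$ is present at $t$, so $y_j\le Y(t)$. With $w=\max\{Y(t),\ell_j\}$, convexity gives
$$\Delta_j\le(w+\ell_j)^\alpha-w^\alpha\le2^\alpha\ell_jw^{\alpha-1}\le2^\alpha\big(\ell_jY(t)^{\alpha-1}+\ell_j^\alpha\big).$$
Integrate this over $[a_j,t_j)$, which has length $2^{-\alpha}p_j$, and sum over $j$. We obtain
$$W\le4^\alpha\Big(\int L(t)\,Y(t)^{\alpha-1}dt+G\Big)\le2\cdot4^\alpha\,\mathrm{OPT},$$
where the last step uses Lemma 2 and $(x^*)^{\alpha-1}\le\varphi^*$. Hence $\rho\le1+2^\alpha+2\cdot8^\alpha\le3\cdot8^\alpha$. ∎

#### Unknown and estimated lifetimes

With $k=1$ and $\theta=0$, Algorithm 1 is a threshold version of First Fit and uses no lifetimes. It nearly matches Theorem 2 if it aims at the load that would be optimal for static power $(\mu+2)b$.

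**Theorem 6.** *For any power function and unknown lifetimes, there is a deterministic online algorithm that, given $\mu$, has ratio at most $\varphi(\mu)/\varphi^*+3$.*

*Proof.* Let $z$ attain $\varphi(\mu+2)$. Take $k=1$, $\theta=0$, $\sigma=z/(\mu+2)$ and $\tau=z-\sigma$. Pool loads never exceed $z\le C$, so the dynamic energy of the pool is at most $V'g(z)/z$.

For the analysis, extend every interval to the right by the longest lifetime. This multiplies volumes by at most $\mu+1$. Suppose that a pool PM other than the first hosts $d_j$ at time $t$. Its predecessor had load above $\tau$ at time $a_j$, and the extended intervals of those VMs all contain $t$. The total active time of the pool is therefore at most
$$S+(\mu+1)V'/\tau=S+(\mu+2)V'/z .$$
Adding (2), the energy is at most $bS+G+\varphi(\mu+2)V$. By Lemma 2, $\rho\le1+\varphi(\mu+2)/\varphi^*$. Finally, $\varphi(\nu)/\nu$ is nonincreasing, so $\varphi(\mu+2)\le(1+2/\mu)\varphi(\mu)\le\varphi(\mu)+2\varphi^*$. ∎

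When lifetimes are estimated, the estimation error takes the place of $\mu$.

**Theorem 7.** *Fix $\alpha>1$. Suppose that each VM arrives with an estimate $\hat p_j$ satisfying $p_j\le\hat p_j\le\eta p_j$, where $\eta\ge1$ is given. For every $\mu\ge\eta$, the optimal deterministic and randomized ratios of $(\cdot,\cdot)$-VMA are $\Theta(\eta^{1-1/\alpha})$, with constants depending only on $\alpha$.*

*Proof.* For the lower bound, use the instance of Theorem 2 with lifetimes $1$ and $\eta$, and let every estimate be $\eta$.

For the upper bound, scale so that $x^*=1$. Run Algorithm 1 as if the estimates were the lifetimes, in Setting B with $k=2+\lceil\log\eta\rceil$ and $\tau=\sigma=\eta^{1/\alpha}$. The estimated instance has volume at most $\eta V$, and each true interval lies inside the estimated one. The first PM of each pool is truly active for time at most $S$. By Lemma 4, the other pool PMs are active for total time at most $3\eta^{1-1/\alpha}V$. Bound (2) holds with the true lifetimes.

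Define the bands using the estimates. By Lemma 6, the true load of each band on a PM is at most $T=2\eta^{1/\alpha}$. The true volume of band $i$ is at most $\min\{1,\beta_i\eta\}V$, which is at most $2^{1-i}V$ because $q\le1/(2\eta)$. By Lemma 1, the dynamic energy of the pools is at most
$$T^{\alpha-1}V\sum_{i\ge0}(i+1)^\alpha2^{1-i}=O(\eta^{1-1/\alpha})\,V .$$
Since $k=O(\eta^{1-1/\alpha})$ for fixed $\alpha$, Lemma 2 completes the proof. ∎

## 5 Discussion

**Load caps.** It is tempting to enforce the optimal load $x^*$, or a multiple $Kx^*$ with $K\ge1$, as a cap on shared PMs. With departures, this is costly. On the instances of Theorem 1 for $C=Kx^*$, such a policy is an algorithm for $(C,\cdot)$-VMA, and removing the capacity cannot increase the optimum. Its ratio is therefore $\Omega\big(\sqrt{(1-1/\alpha)(\log\mu)/K}\big)$. For fixed $\alpha$, every algorithm for $(\cdot,\cdot)$-VMA with bounded ratio must sometimes create loads of $\Omega(x^*\log\mu)$. By Lemma 6, the pool loads in Theorem 3 never exceed this order.

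**Migration.** The bounds in Lemma 2 hold at each instant, so they also apply to schedules that migrate VMs for free. All our upper bounds therefore hold against such schedules. For example, in $(\cdot,\cdot)$-VMA with $\alpha=3$ and known lifetimes, free migration and knowledge of all future arrivals together save at most a factor of $5.21$ over Algorithm 1.

**Spare capacity.** Real PMs have a finite capacity. Corollary 2 shows how much is needed to obtain the benefit of an unbounded one. For fixed $\alpha$ and known lifetimes, the ratio stays bounded as $\mu$ grows if and only if $C=\Omega(x^*\log\mu)$.

**Limits of the model.** As in [1], we assume identical PMs, a single resource, and no cost for switching a PM on or off. Our bounds rely on these assumptions.

## 6 Conclusions

We have studied VMA when VMs depart and cannot be migrated. For known lifetimes and unboundedly many PMs, the optimal competitive ratio is $\Theta(\sqrt{1+\Lambda})$, where $\Lambda$ is the steepness of the power function. This formula contains both the $\sqrt{\log\mu}$ bound of dynamic bin packing and a $\sqrt\alpha$ bound for $(\cdot,\cdot)$-VMA. The same assignment rule gives a ratio independent of $m$ and $\mu$ for $(\cdot,m)$-VMA. With unboundedly many PMs and only $\mu$ known, it is optimal up to an additive $3$. The exact ratios for $\alpha=2$ and $\alpha=3$ remain open, as does the best base of the exponential for $(\cdot,m)$-VMA.

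## References

1. J. Arjona Aroca, A. Fernández Anta, M. A. Mosteiro, C. Thraves, and L. Wang. Power-efficient assignment of virtual machines to physical machines. *Future Generation Computer Systems*, 54:82–94, 2016. arXiv:1304.7121.
2. A. Gupta, R. Krishnaswamy, and K. Pruhs. Online primal-dual for non-linear optimization with applications to speed scaling. arXiv:1109.5931, 2011.
3. A. Avidor, Y. Azar, and J. Sgall. Ancient and new algorithms for load balancing in the $\ell_p$ norm. *Algorithmica*, 29, 2001.
4. Y. Azar, A. Epstein, and L. Epstein. Load balancing of temporary tasks in the $\ell_p$ norm. *Theoretical Computer Science*, 361, 2006.
5. Y. Li, X. Tang, and W. Cai. Dynamic bin packing for on-demand cloud resource allocation. *IEEE Transactions on Parallel and Distributed Systems*, 27(1), 2016.
6. R. Ren, X. Tang, Y. Li, and W. Cai. Competitiveness of dynamic bin packing for online cloud server allocation. *IEEE/ACM Transactions on Networking*, 25(3), 2017.
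7. R. Ren and X. Tang. Clairvoyant dynamic bin packing for job scheduling with minimum server usage time. In *SPAA*, 2016.
8. Y. Azar and D. Vainstein. Tight bounds for clairvoyant dynamic bin packing. *ACM Transactions on Parallel Computing*, 6(3), 2019.
9. N. Buchbinder, Y. Fairstein, K. Mellou, I. Menache, and J. Naor. Online virtual machine allocation with predictions. arXiv:2011.06250, 2020.
10. Z. Y. Lee and X. Tang. Evaluation of dynamic vector bin packing for virtual machine placement. arXiv:2602.14704, 2026.
11. J. Bibbens, C. Sigrist, B. Sun, S. Kamali, and M. Hajiesmaili. Green bin packing. arXiv:2510.26968, 2025.
12. M. Lin, A. Wierman, L. L. H. Andrew, and E. Thereska. Dynamic right-sizing for power-proportional data centers. *IEEE/ACM Transactions on Networking*, 21(5):1378–1391, 2013.
13. M. Alicherry and R. Bhatia. Line system design and a generalized coloring problem. In *ESA*, 2003.
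14. V. Kumar and A. Rudra. Approximation algorithms for wavelength assignment. In *FSTTCS*, 2005.
15. F. Yao, A. Demers, and S. Shenker. A scheduling model for reduced CPU energy. In *FOCS*, 1995.
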